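\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{definition}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{^\intercal}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sign}{sign}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}

\title{\bf On converse stability theorems for event-based control\\ with unconnected and connected neuronal units}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A plant driven by unconnected leaky integrate-and-fire units with non-negative inputs is known to be globally practically stable if a corresponding analogue loop is input-to-state stable (ISS) with respect to measurement and additive disturbances. We prove a converse of this theorem and extend the theorem to connected units. For locally Lipschitz dynamics, the analogue loop is ISS if and only if the known stability bound holds uniformly over all spiking implementations of the feedback law, with any number of units and any impulse directions. For a single implementation and globally Lipschitz dynamics, practical exponential stability of the two loops is equivalent. Practical asymptotic stability, in contrast, can hold even when a linear analogue loop is unstable. We then allow recurrent connections and inputs of either sign, with simultaneous events processed one at a time. We characterise the connectivities for which the spike counts of a leak-free network follow a constrained rate network up to an error bounded independently of the input. They include all symmetric positive definite matrices and all strictly diagonally dominant matrices with positive diagonal. For these connectivities and any leakage, an ISS estimate still implies practical stability, and the exponential equivalence persists for globally Lipschitz drift and input functions.
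\end{abstract}

\section{Introduction}

Nervous systems act on the body through brief pulses of fixed size, and neuromorphic controllers imitate this principle \cite{deweerth}. Acting only at selected instants can outperform periodic actuation \cite{astrom}, but it leaves the plant in open loop between events. A basic question is therefore how far the stability of a spiking loop is determined by that of an analogue loop.

The existing comparisons go in one direction. After a direct analysis of a scalar plant \cite{petri24}, Petri et al.\ treated linear plants by emulation \cite{petri25} and nonlinear plants with spiking communication \cite{petri26}. Eilers, Stapmanns, Dias and Pfister \cite{eilers25} removed the jumps by a linear change of variables, an idea related to \cite{thalmeier}. Their main theorem states that the spiking loop is globally practically asymptotically stable whenever the analogue loop is input-to-state stable (ISS) with respect to a measurement disturbance and an additive disturbance. Eilers and Pfister \cite{eilers26} then showed that the additive disturbance suffices if the closed-loop vector field is globally Lipschitz.

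Two questions are left open in \cite{eilers25} and are not addressed in \cite{eilers26}. The first is whether analogue stability is also necessary. This matters because global robustness to measurement errors is a demanding property \cite{freeman}, which might be an artefact of the proof. The second is which connectivities between the units can be handled.

We answer the first question in three parts. For locally Lipschitz dynamics, the ISS hypothesis is equivalent to the bound of \cite{eilers25} holding for all implementations of the feedback law (Theorem~\ref{thm:nonlinear}). For one implementation and globally Lipschitz dynamics, practical exponential stability transfers in both directions (Theorem~\ref{thm:lipschitz}). For practical asymptotic stability of one implementation, necessity fails, and we determine the linear loops for which it fails (Theorem~\ref{thm:linear}). The main observation is that units whose mean effects cancel can still displace the state during a burst. In dimension at least two, such bursts, together with leakage, reproduce any pair of bounded disturbances on a finite horizon, although the units only receive a static function of the state.

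For the second question, we compare the spiking network with a rate network whose potentials are constrained to be non-positive. We determine the closed convex hull of the possible mismatches between the two leak-free networks (Theorem~\ref{thm:mismatch}). Whenever this set is bounded, the main theorem of \cite{eilers25} extends to connected units with inputs of either sign (Theorem~\ref{thm:net_ISS}). Under global Lipschitz assumptions, so does our exponential equivalence (Theorem~\ref{thm:net_exp}).

This second part draws on queueing theory. The rate network is a Skorokhod problem in an orthant \cite{harrison,bernard}. The use of convex sets adapted to oblique projections is due to Dupuis and Ishii \cite{dupuisishii} and to Krej\v{c}\'i and Vladimirov \cite{krejci}, who used them to prove Lipschitz continuity of the solution map. Deducing stability from a fluid model is also classical \cite{dupuiswilliams}, and it has been done for stochastic inhibitory networks without a plant \cite{prasolov}. Stationary firing rates were related to constrained optimisation in \cite{barrett}. What we add is the exact description of the mismatch and its consequences for the closed loop.

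Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:theory} treats unconnected units (\ref{sub:stability}) and connected units (\ref{sub:connected}). Section~\ref{sec:examples} works out three examples, and Section~\ref{sec:conclusion} lists what remains open. The longer proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and definitions}

We write $\I=[0,1]$, $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_\infty$ for the essential supremum of a signal. The $i$-th unit vector is $e_i$, the vector of ones is $\mathbf 1$, and $M_i$ is the $i$-th column of a matrix $M$. For a compact set $Q$, let $\|M\|_Q\coloneqq\max_{m\in Q}\|Mm\|$. Inequalities between vectors are componentwise. We set $[a]_+\coloneqq\max(a,0)$ and $\sat(u)\coloneqq u/\max(1,\|u\|)$. A P-matrix is a square matrix whose principal minors are all positive. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are those of \cite{khalil}.

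\begin{definition}[Global practical stability]
A system with state $q$ is globally practically asymptotically stable (GPAS) if there are $\beta\in\mathcal{KL}$ and $C\ge0$ such that all solutions exist for all $t\ge0$ and satisfy
\[
\|q(t)\|\le\beta(\|q(0)\|,t)+C.
\]
It is globally practically exponentially stable (GPES) with rate $\alpha>0$ if one can take $\beta(r,t)=Dre^{-\alpha t}$ for some $D$. If in addition $C=0$, it is globally exponentially stable.
\end{definition}

\subsection{Control loop and state dynamics}

The model of \cite{eilers25} has a plant state $x\in\R^K$ and potentials $z\in\R^N$, with
\begin{equation}\label{eq:loop}
\dot x=f(x)+Bs,\qquad \dot z=-\Lambda z+g(x)-\Theta s,\qquad z(0)=0 .
\end{equation}
The diagonal matrices $\Theta$ and $\Lambda$ contain the thresholds $\theta_i>0$ and the leakage constants $\lambda_i\ge0$. The spike train $s_i$ has a unit Dirac mass whenever $z_i$ reaches $\theta_i$. Signals are right-continuous, and $f$ and the feedback law $k\colon\R^K\to\R^K$ are always assumed to be locally Lipschitz.

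\begin{definition}[Implementation]
An implementation of $k$ is a choice of $N$, $B\in\R^{K\times N}$, $\Theta$, $\Lambda$ and a locally Lipschitz $g\colon\R^K\to\R^N_{\ge0}$ with $B\Theta^{-1}g=k$. We call it GPAS or GPES if the state $x$ of \eqref{eq:loop} has that property.
\end{definition}

In an implementation, $\xi\coloneqq\Theta^{-1}z$ stays in $\I^N$. While $x$ is bounded, so are the firing rates, and the solution can be continued. Let $F\coloneqq f+k$. As observed in \cite{eilers25}, the variable $x_c\coloneqq x+B\xi$ is continuous and solves the analogue system
\begin{equation}\label{eq:analogue}
\dot y=F(y+d_1)+d_2
\end{equation}
with $y(0)=x(0)$, $d_1=-B\xi$ and $d_2=-B\Lambda\xi$.

\begin{definition}[Input-to-state stability]
System \eqref{eq:analogue} is ISS if there are $\beta\in\mathcal{KL}$ and $\gamma_1,\gamma_2\in\mathcal K_\infty$ such that all solutions with bounded measurable $d_1,d_2$ satisfy
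\[
\|y(t)\|\le\beta(\|y(0)\|,t)+\gamma_1(\|d_1\|_\infty)+\gamma_2(\|d_2\|_\infty),\qquad t\ge0 .
\]
\end{definition}

By \cite{sontagwang}, this is equivalent to the existence of a smooth ISS Lyapunov function, which is the definition used in \cite{eilers25}. Theorem~9 of \cite{eilers25} deduces from ISS that
\begin{equation}\label{eq:bound}
\|x(t)\|\le\beta(\|x(0)\|,t)+\eta_1(\|B\|_{\I^N})+\eta_2(\|B\Lambda\|_{\I^N}),\qquad t\ge0 .
\end{equation}
One can take $\eta_1(r)=\gamma_1(r)+r$ and $\eta_2=\gamma_2$, so the three functions in \eqref{eq:bound} do not depend on the implementation.

\section{Theoretical results}\label{sec:theory}

\subsection{Stability}\label{sub:stability}

We proceed from linear to globally Lipschitz and then to general nonlinear dynamics. Our constructions use the fact that a leaky unit that stays below its threshold contributes to $k$ but emits nothing.

\begin{lem}[Leakage as an additive disturbance]\label{lem:leak}
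Let $p\colon\R^K\to\R^K$ be locally Lipschitz with $\sup\|p\|<D_2$, and let $\varepsilon>0$. There is an implementation of $k$ with $\|B\|_{\I^N}\le\varepsilon$ and $\|B\Lambda\|_{\I^N}<D_2$ such that, for every piecewise continuous signal $x$ fed to its units and all $t\ge0$,
\begin{equation}\label{eq:leak}
\Big\|\int_{[0,t]}\big(Bs-k(x)-p(x)\big)\Big\|\le\varepsilon .
\end{equation}
\end{lem}

\begin{proof}
Lemma~\ref{lem:zonotope} gives $G\in\R^{K\times n}$ and $\kappa<1$ such that $\|G\|_{\I^n}<D_2$ and $-p$ takes values in the polytope $G[0,\kappa]^n$. Triangulate this polytope, choose a preimage in $[0,\kappa]^n$ of each vertex, and interpolate linearly. Composing this Lipschitz right inverse with $-p$ gives a locally Lipschitz $\sigma\colon\R^K\to[0,\kappa]^n$ with $G\sigma=-p$.

Take $n$ units with threshold $1$, leakage $\lambda>0$, impulses $G_i/\lambda$ and inputs $\lambda\sigma_i(x)$. They obey $\dot z_i=\lambda(\sigma_i-z_i)$, so $z_i\le\kappa$ and they never fire. Their contribution to $B\Theta^{-1}g$ is $-p$.

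Add $2K$ leak-free units with threshold $\delta$, impulses $\pm\delta e_j$ and inputs $[\pm(k+p)_j(x)]_+$. They contribute $k+p$, so the whole controller implements $k$. Each coordinate of the integral in \eqref{eq:leak} is a difference of two of their potentials, and hence has modulus at most $\delta$. Moreover, $\|B\Lambda\|_{\I^N}=\|G\|_{\I^n}$ and $\|B\|_{\I^N}\le D_2/\lambda+\delta\sqrt K$. It remains to take $\lambda$ large and $\delta$ small.
\end{proof}

In closed loop, \eqref{eq:leak} says that $x$ stays within $\varepsilon$ of
\begin{equation}\label{eq:yhat}
\hat y(t)\coloneqq x(0)+\int_0^t(F+p)(x(t'))\dd t' .
\end{equation}

\begin{thm}[Linear dynamics]\label{thm:linear}
Let $F(x)=Hx$.
\begin{enumerate}
\item A given implementation of $k$ is GPES if and only if $H$ is Hurwitz.
\item All implementations of $k$ are GPAS if and only if $H$ is Hurwitz.
\item Some implementation of $k$ is GPAS if and only if no eigenvalue of $H$ has positive real part.
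\end{enumerate}
\end{thm}

\begin{proof}
\emph{1)} We have $\dot x_c=Hx_c+Hd_1+d_2$, and the last two terms are bounded independently of $x(0)$. If $H$ is Hurwitz, variation of constants gives GPES, as already shown in \cite[Theorem~6]{eilers25}. For any $H$, it gives $\|x(t)-e^{Ht}x(0)\|\le c(t)$ with $c(t)$ independent of $x(0)$. Dividing the GPES estimate by $\|x(0)\|$ and letting $\|x(0)\|\to\infty$ thus yields $\|e^{Ht}\|\le De^{-\alpha t}$.

\emph{2)} Sufficiency follows from 1). For a bounded and globally Lipschitz $p$, Lemma~\ref{lem:leak} provides implementations with $\|x-\hat y\|\le\varepsilon$ and
\begin{equation}\label{eq:shaped}
\dot{\hat y}=H\hat y+p(\hat y)+e,
\end{equation}
where $\|e\|_\infty$ is as small as we wish, uniformly in $x(0)$. Suppose that $\zeta^*H=\mu\zeta^*$ with $\zeta\ne0$ and $\operatorname{Re}\mu\ge0$. Let $P\coloneqq\operatorname{Re}(\zeta\zeta^*)$ and $V(y)\coloneqq y\T Py=|\zeta^*y|^2$, so that $y\T PHy=(\operatorname{Re}\mu)V(y)\ge0$. With $p(y)=\sat(Py)$ and $\|e\|_\infty\le1/2$,
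\[
\dot V(\hat y)\ge2\|P\hat y\|\big(\min(1,\|P\hat y\|)-\tfrac12\big).
\]
This is positive whenever $V$ is large. Thus $V(\hat y(t))\ge V(x(0))$ for all $t$ if $V(x(0))$ is large, and this implementation is not GPAS.

\emph{3)} If $\operatorname{Re}\mu>0$, every implementation satisfies $\frac{\mathrm d}{\mathrm dt}|\zeta^*x_c|\ge(\operatorname{Re}\mu)|\zeta^*x_c|-c$ for a constant $c$, so some solutions diverge.

Otherwise we use saturated feedback, in the spirit of \cite{ssy}. Choose coordinates $y=Su$ with $u=(u_1,\dots,u_n)$ in which $H$ has real Jordan form, with diagonal blocks of size one or two. Scale them so that the blocks above the diagonal are $I/4$ or $0$. Each diagonal block has a negative semi-definite symmetric part. Take $p(y)=-S(\sat u_1,\dots,\sat u_n)$ and $\|S^{-1}e\|_\infty\le1/4$ in \eqref{eq:shaped}. With $u_{n+1}\coloneqq0$, we obtain
\[
\tfrac{\mathrm d}{\mathrm dt}\|u_l\|\le-\min(1,\|u_l\|)+\tfrac14\|u_{l+1}\|+\tfrac14 .
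\]
Hence $u_n,u_{n-1},\dots,u_1$ enter the unit ball one after another and remain there. It follows that there are a constant $C$ and non-decreasing functions $M,T$ such that $\|x(0)\|\le r$ implies $\|x(t)\|\le M(r)$ for all $t$, and $\|x(t)\|\le C$ for $t\ge T(r)$. Choose $\varphi\in\mathcal K_\infty$ with $\varphi(r)\ge M(r)e^{T(r)}$ for $r\ge1$. Then $\|x(t)\|\le\varphi(\|x(0)\|)e^{-t}+\max(C,M(1))$.
\end{proof}

For instance, a double integrator is unstable as an analogue loop and yet has a GPAS implementation. The first statement of Theorem~\ref{thm:linear} does not depend on linearity.

\begin{thm}[Lipschitz dynamics]\label{thm:lipschitz}
Let $F$ be globally Lipschitz. A given implementation of $k$ is GPES if and only if $\dot y=F(y)$ is GPES. If one of them has rate $\alpha$, the other has every rate in $(0,\alpha)$.
\end{thm}

\begin{proof}
As in \cite{eilers26}, we have $\|\dot x_c-F(x_c)\|\le c\coloneqq L_F\|B\|_{\I^N}+\|B\Lambda\|_{\I^N}$, where $L_F$ is a Lipschitz constant of $F$. If $\Phi$ is the flow of $F$, Gr\"onwall's inequality gives $\|x_c(t+\tau)-\Phi_\tau(x_c(t))\|\le c\tau e^{L_F\tau}$. The claim follows from Lemma~\ref{lem:transfer} and $\|x-x_c\|\le\|B\|_{\I^N}$.
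\end{proof}

Without a global Lipschitz constant, $d_1$ cannot be absorbed into $d_2$. The disturbances that arise from \eqref{eq:loop} look very special, since they are sawtooth signals generated by the state itself. The next theorem shows that they are nevertheless as harmful as arbitrary ones.

\begin{thm}[Realisation of disturbances]\label{thm:realisation}
Let $K\ge2$ and $T>0$. Let $y$ solve \eqref{eq:analogue} on $[0,T]$ with $\|d_1\|_\infty<D_1$ and $\|d_2\|_\infty<D_2$. Let $a_*\in\R^K$ with $\|a_*\|<D_1$, and let $\varepsilon>0$. Then there is an implementation of $k$ with
\begin{equation}\label{eq:budget}
\|B\|_{\I^N}<D_1,\qquad\|B\Lambda\|_{\I^N}<D_2,
\end{equation}
whose solution from $x(0)=y(0)$ exists on $[0,T]$ and satisfies
\[
\max_{t\in[0,T]}\|x_c(t)-y(t)\|<\varepsilon,\qquad\|x(T)-y(T)-a_*\|<\varepsilon .
\]
\end{thm}

The proof is in the Appendix, and its idea is the following. We add a group of units with impulse matrix $G$ and inputs proportional to a positive vector $w$ with $Gw=0$, which leaves $k$ unchanged. For a suitable $w$, their potentials wind densely around a torus. A burst of the right length therefore sets $x-x_c$ close to any prescribed value of norm less than $D_1$. To start and stop the bursts by a function of $x$ alone, we first cut the desired trajectory into disjoint pieces.

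\begin{thm}[Nonlinear dynamics]\label{thm:nonlinear}
Let $K\ge1$, and let $f$ and $k$ be locally Lipschitz. System \eqref{eq:analogue} is ISS if and only if there are $\beta\in\mathcal{KL}$ and $\eta_1,\eta_2\in\mathcal K_\infty$ such that \eqref{eq:bound} holds for every implementation of $k$ and every $x(0)$.
\end{thm}

\begin{proof}
That ISS implies \eqref{eq:bound} is \cite[Theorem~9]{eilers25}. Assume now that \eqref{eq:bound} holds for all implementations.

\emph{Case 1, $K\ge2$:} Let $y$ solve \eqref{eq:analogue} on $[0,T]$. Apply Theorem~\ref{thm:realisation} with $a_*=0$, and then \eqref{eq:bound} at time $T$. Letting $\varepsilon\to0$ and $D_j\downarrow\|d_j\|_\infty$ gives
\[
\|y(T)\|\le\beta(\|y(0)\|,T)+\eta_1(\|d_1\|_\infty)+\eta_2(\|d_2\|_\infty).
\]
This excludes finite escape and proves ISS.

\emph{Case 2, $K=1$:} Apply Lemma~\ref{lem:leak} with a constant $p$, and let $\varepsilon\to0$ and $D_2\downarrow|p|$. By \eqref{eq:yhat} and continuous dependence, $x$ converges to the solution of $\dot y=F(y)+p$ on compact subintervals of its interval of existence. Hence
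\[
|y(t)|\le\beta(|y(0)|,t)+\eta_2(|p|).
\]
The choice $p=0$ shows that $F(0)=0$ and $yF(y)<0$ for $y\neq0$. The choice $p=-F(y_0)$ makes $y_0$ an equilibrium, so $|y_0|\le\eta_2(|F(y_0)|)$. Together, these give $\sign(y)F(y)\le-\eta_2^{-1}(|y|)$. For $|y|\ge2\max\big(|d_1|,\eta_2(2|d_2|)\big)$, we conclude that
\[
y\,\big(F(y+d_1)+d_2\big)\le-\tfrac12|y|\,\eta_2^{-1}(|y|/2).
\]
The Lyapunov criterion \cite[Theorem~4.19]{khalil} with $V(y)=y^2$ now gives ISS.
\end{proof}

The same construction identifies the best bound that can be expressed through the two norms in \eqref{eq:bound}.

\begin{cor}[Exact worst case]\label{cor:exact}
Let $K\ge2$, let \eqref{eq:analogue} be ISS, and fix $D_1,D_2>0$ and $x(0)=y(0)=x_0$. For every $t>0$,
\[
\sup\|x(t)\|=D_1+\sup\|y(t)\|,
\]
where the suprema are over implementations satisfying \eqref{eq:budget} and over disturbances with $\|d_j\|_\infty<D_j$, respectively. If $F(x)=Hx$ with $H$ Hurwitz, the supremum of $\|x(t)-e^{Ht}x_0\|$ over these implementations and over $t$ equals
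\[
D_1+\max_{\|u\|=1}\int_0^\infty\big(D_1\|H\T e^{H\T t}u\|+D_2\|e^{H\T t}u\|\big)\dd t .
\]
\end{cor}

\begin{proof}
The upper bounds follow from $x=x_c+d_1$. For the first lower bound, use Theorem~\ref{thm:realisation} with $T=t$, with $a_*$ pointing along $y(t)$, and with $\|a_*\|\uparrow D_1$. For the second, take $a_*$ along $u$, and maximise
\[
u\T\big(y(t)-e^{Ht}x_0\big)=\int_0^tu\T e^{H(t-t')}\big(Hd_1(t')+d_2(t')\big)\dd t'
\]
pointwise in $d_1$ and $d_2$. Then let $t\to\infty$.
\end{proof}

\begin{rem}[Comparison to existing results]
Theorems~\ref{thm:linear} and~\ref{thm:nonlinear} turn Theorems~6 and~9 of \cite{eilers25} into equivalences. Corollary~\ref{cor:exact} gives the exact worst case, under \eqref{eq:budget}, of the emulation error that is bounded from above in \cite{petri25} and \cite[Theorem~1]{eilers26}. Theorem~\ref{thm:nonlinear} quantifies over the implementations covered by \cite[Theorem~9]{eilers25}, with no restriction on impulse directions, firing rates or leakage. By Theorem~\ref{thm:linear}, the GPAS of a single implementation does not imply ISS.
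\end{rem}

\subsection{Extension to connected neuronal units}\label{sub:connected}

We now replace $\Theta$ by any matrix $W$ with diagonal entries $W_{ii}=\theta_i>0$, and allow any locally Lipschitz $g\colon\R^K\to\R^N$:
\begin{equation}\label{eq:network}
\dot x=f(x)+Bs,\qquad\dot z=-\Lambda z+g(x)-Ws,\qquad z(0)\le0 .
\end{equation}
The system flows while $z_i<\theta_i$ for all $i$. Otherwise one unit with $z_i\ge\theta_i$ fires, which adds $B_i$ to $x$ and $-W_i$ to $z$. This is repeated at the same instant until all units are below threshold. Our results hold for every order of firing within such a cascade.

The potentials are no longer bounded from below, so the variable $x+BW^{-1}z$ need not stay close to $x$. We therefore keep the negative potentials as states $v$ of the analogue system. Its rates $r$ are measurable, locally bounded, and subject to
\begin{equation}\label{eq:compl}
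v\le0,\qquad r\ge0,\qquad v\T r=0\quad\text{almost everywhere}.
\end{equation}

Join units $i$ and $j$ if $W_{ij}\ne0$ or $W_{ji}\ne0$. Let $\Lambda_0$ be the diagonal matrix that assigns to each unit the smallest leakage constant in its connected component. Then $\Lambda_0$ commutes with $W$, and $\Lambda_0=\Lambda$ if connected units have equal leakage. For a locally bounded measurable input $h$, we compare
\begin{equation}\label{eq:pair}
\dot z=-\Lambda_0z+h-Ws\quad\text{and}\quad\dot v=-\Lambda_0v+h-Wr,\qquad v(0)=z(0)\le0,
\end{equation}
where $(v,r)$ satisfies \eqref{eq:compl}. Their mismatch $m$ is defined by
\begin{equation}\label{eq:m}
\dot m=-\Lambda_0m+r-s,\qquad m(0)=0 .
\end{equation}
Without leakage, $m$ is the vector of integrated rates minus the vector of spike counts.

\begin{definition}[Admissible connectivity]
For $a\in\R$, let
\[
\Pi_{i,a}(m)\coloneqq m+\big(a-(Wm)_i/\theta_i\big)e_i .
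\]
This map adjusts $m_i$ so that $(Wm)_i$ becomes $a\theta_i$. Let $Q$ be the closed convex hull of all points obtained from $0$ by finitely many maps $\Pi_{i,a}$ with $a\in\I$. We call $W$ admissible if $Q$ is bounded.
\end{definition}

Since these maps are affine, they leave $Q$ invariant. The set $Q$ is a product over the connected components of convex sets containing $0$, so $e^{-\Lambda_0t}Q\subseteq Q$ for $t\ge0$. For diagonal $W$, we have $Q=\I^N$.

\begin{thm}[Mismatch between spikes and rates]\label{thm:mismatch}
Let $W$ have positive diagonal.
\begin{enumerate}
\item Along any solution of \eqref{eq:compl}--\eqref{eq:m}, we have $z-v=Wm$ and $m\in Q$ at every stage reached after finitely many events, including within a cascade.
\item If $\Lambda_0=0$, then $Q$ is the closed convex hull of the values taken by $m$ over all inputs $h$, with $z(0)=0$. Hence $m$ has a bound independent of $h$ if and only if $W$ is admissible.
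\end{enumerate}
\end{thm}

\begin{proof}
\emph{1)} The signals $z-v$ and $Wm$ solve the same linear equation and start at $0$, so they agree.

On a compact interval on which the system flows, there is $\varepsilon>0$ with $z_i\le\theta_i-\varepsilon$ for all $i$. If $r_i>0$, then $v_i=0$, so $(Wm)_i=z_i\le\theta_i-\varepsilon$. By Lemma~\ref{lem:invariance}, $m$ cannot leave $Q$ on this interval. As $Q$ is closed, it also contains the left limit of $m$ at the next event.

When unit $i$ fires, $(Wm)_i\ge z_i\ge\theta_i$. Thus $\Pi_{i,0}(m)=m-\kappa e_i$ with $\kappa\ge1$. The new value $m-e_i$ lies between $m$ and $\Pi_{i,0}(m)$, and hence in $Q$.

\emph{2)} By continuity, it suffices to show that an input can move the mismatch from its current value $m$ to $\Pi_{i,a}(m)$, for any $i$ and $a\in[0,1)$. Given the current potentials, choose $J\ge\max(-v_i,-z_i)$ with $z_i+J\equiv a\theta_i$ modulo $\theta_i$.

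First lower the potentials of all units $j\neq i$ by a large amount, using a negative input. No unit is active in either network, so $m$, $z_i$ and $v_i$ do not change. Then apply $h=Je_i$ for one unit of time. The total activity of unit $i$ in both networks does not depend on how far the other units were lowered, so these remain inactive if they were lowered enough. Hence only $m_i$ changes. At the end, $v_i=0$ and $z_i=a\theta_i$, so $(Wm)_i=a\theta_i$.
\end{proof}

The following criteria are proved in the Appendix.

\begin{lem}[Criteria for admissibility]\label{lem:criteria}
Let $W$ have positive diagonal.
\begin{enumerate}
\item If $W$ is admissible, it is a P-matrix.
\item If $\theta_ib_i-\sum_{j\ne i}|W_{ij}|b_j\ge\theta_i$ for all $i$ and some vector $b>0$, then $Q\subseteq\prod_i[-b_i,b_i]$. In particular, strictly row diagonally dominant matrices are admissible. So are strictly column diagonally dominant ones.
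\item A symmetric $W$ is admissible if and only if it is positive definite.
\item If all connections are excitatory, i.e., $W_{ij}\le0$ for $i\ne j$, then $W$ is admissible if and only if it is a P-matrix.
\end{enumerate}
\end{lem}

The analogue system corresponding to \eqref{eq:network} consists of \eqref{eq:compl} and
\begin{equation}\label{eq:net_analogue}
\begin{aligned}
\dot y&=f(y+d_1)+Br+d_2,\\
\dot v&=-\Lambda v+g(y+d_1)-Wr+(\Lambda-\Lambda_0)d_3 .
\end{aligned}
\end{equation}

\begin{lem}[Auxiliary variable]\label{lem:aux}
Let $W$ be admissible. Along each solution of \eqref{eq:network} there is a signal $m(t)\in Q$ with $m(0)=0$ such that
\[
x_c\coloneqq x+Bm,\qquad v\coloneqq z-Wm
\]
are continuous and solve \eqref{eq:net_analogue} with $d_1=-Bm$, $d_2=-B\Lambda_0m$ and $d_3=-Wm$. All cascades are finite. As long as $x$ stays bounded, events do not accumulate and the solution can be continued.
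\end{lem}

\begin{proof}
Set $h\coloneqq g(x)-(\Lambda-\Lambda_0)z$, so that $z$ solves \eqref{eq:pair}. The rate equation in \eqref{eq:pair} has a unique solution, by Lemma~\ref{lem:rate} applied to $e^{\Lambda_0t}v$ and $e^{\Lambda_0t}r$. Define $m$ by \eqref{eq:m}. Theorem~\ref{thm:mismatch} gives $m\in Q$ and $z=v+Wm$. Therefore
\[
\dot x_c=f(x)+Br-B\Lambda_0m,\qquad\dot v=-\Lambda v+g(x)-Wr-(\Lambda-\Lambda_0)Wm,
\]
which is \eqref{eq:net_analogue}. Each event lowers $\mathbf 1\T m$ by one and $Q$ is bounded, so cascades are finite.

Suppose that $x$ is bounded on a finite interval $[0,T)$, and let $\ell(t)\coloneqq\int_0^tr$. Comparison with the zero input in Lemma~\ref{lem:rate} gives $\|v(t)\|+\|\ell(t)\|\le c+c\int_0^t\|v\|$ for a constant $c$. By Gr\"onwall's inequality, $v$, $\ell$ and $z$ are bounded on $[0,T)$. So are the spike counts, which equal $\ell-m-\int\Lambda_0m$.
\end{proof}

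\begin{thm}[Nonlinear dynamics, connected units]\label{thm:net_ISS}
Let $W$ be admissible, and let $f$ and $g$ be locally Lipschitz. Suppose that there are $\beta\in\mathcal{KL}$ and $\gamma_j\in\mathcal K_\infty\cup\{0\}$ such that all solutions of \eqref{eq:net_analogue} with $v(0)=0$ and bounded disturbances satisfy
\[
\|y(t)\|\le\beta(\|y(0)\|,t)+\sum_{j=1}^3\gamma_j(\|d_j\|_\infty)
\]
while they exist. Then all solutions of \eqref{eq:network} with $z(0)=0$ exist for all $t\ge0$, and
\[
\|x(t)\|\le\beta(\|x(0)\|,t)+\|B\|_Q+\gamma_1(\|B\|_Q)+\gamma_2(\|B\Lambda_0\|_Q)+\gamma_3(\|W\|_Q).
\]
\end{thm}

\begin{proof}
Apply the assumed estimate to the solution $(x_c,v)$ from Lemma~\ref{lem:aux}, and use $\|x-x_c\|\le\|B\|_Q$. The resulting bound on $x$ gives global existence by the same lemma.
\end{proof}

If $\Lambda=\Lambda_0$ and $W^{-1}g\ge0$, the rate network started at $v(0)=0$ has $v\equiv0$ and $r=W^{-1}g$. Then \eqref{eq:net_analogue} reduces to \eqref{eq:analogue} with $k=BW^{-1}g$, and one can take $\gamma_3=0$. For diagonal $W$ and $g\ge0$, we thus recover \eqref{eq:bound} with the same constants.

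\begin{thm}[Lipschitz dynamics, connected units]\label{thm:net_exp}
Let $W$ be admissible, let $f$ and $g$ be globally Lipschitz, and consider initial states in $X\coloneqq\R^K\times\R^N_{\le0}$. The following are equivalent:
\begin{enumerate}
\item The spiking loop \eqref{eq:network}, with state $(x,z)$, is GPES.
\item The analogue loop \eqref{eq:net_analogue} without disturbances, with state $(y,v)$, is GPES.
\end{enumerate}
If one of them has rate $\alpha$, the other has every rate in $(0,\alpha)$. If $f$ and $g$ are also positively homogeneous of degree one, for example linear or rectified linear, both statements are equivalent to global exponential stability of the analogue loop.
\end{thm}

\begin{proof}
Let $\Psi(y,v)\coloneqq(f(y),g(y)-\Lambda v)$, which is globally Lipschitz. For paths $(\varphi,\psi)$, let $\Gamma(\varphi,\psi)\coloneqq(\varphi+B\ell,\psi-W\ell)$, where $\ell$ is associated with $\psi$ by Lemma~\ref{lem:rate}. The map $\Gamma$ is causal and Lipschitz in the supremum norm. With $q=(y,v)$, the undisturbed analogue loop reads $q=\Gamma\big(q(0)+\int\Psi(q)\big)$. Picard iteration shows that it defines a global semiflow $\Phi$ on $X$.

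By Lemma~\ref{lem:aux}, the curve $q=(x_c,v)$ solves the same equation from any starting time, with $\Psi(q)+e$ in place of $\Psi(q)$. The bound on $\|e\|_\infty$ depends only on the system, since $f$ and $g$ are globally Lipschitz and $m\in Q$. Gr\"onwall's inequality gives a constant $c$ with
\begin{equation}\label{eq:shadow}
\|q(t+\tau)-\Phi_\tau(q(t))\|\le c\tau e^{c\tau}.
\end{equation}
In particular, $x$ is bounded on bounded intervals, so solutions of \eqref{eq:network} are global. The difference $(x,z)-q=(-Bm,Wm)$ is uniformly bounded and vanishes at $t=0$. Lemma~\ref{lem:transfer} therefore gives the equivalence and the rates.

In the homogeneous case, $\Phi_t(\sigma q)=\sigma\Phi_t(q)$ for $\sigma>0$. Letting $\sigma\to\infty$ removes the constant $C$ from the estimate for $\Phi$.
\end{proof}

\begin{rem}[Scope]
Since $g$ may take either sign, linear synaptic filters of finite order and spike-triggered adaptation currents are covered by including them in $x$. The network of \cite[Section~III-C]{eilers25} is not covered. Its matrix $B\T B$ is singular, and its analysis uses inputs of the special form $B\T k(x)$, whereas admissibility concerns arbitrary inputs.
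\end{rem}

\section{Examples}\label{sec:examples}

The following three examples are solved analytically.

\emph{An oscillator with amplitude-dependent frequency.} Let $K=2$, let $J$ be the rotation by $\pi/2$, and take $f(x)=\|x\|^2Jx$ and $k(x)=-x$. For $d_1=0$, we have $\frac{\mathrm d}{\mathrm dt}\|y\|\le-\|y\|+\|d_2\|$, so the analogue loop is ISS with respect to additive disturbances. For $d_1=-DJy/\|y\|$ and $d_2=0$, however,
\[
\tfrac{\mathrm d}{\mathrm dt}\|y\|=-\|y\|+D(\|y\|^2+D^2),
\]
and $y$ escapes in finite time if $\|y(0)\|>1/D$. Fix any $D_1,D_2>0$ and any $x(0)$ with $\|x(0)\|>1/D_1$. By Theorem~\ref{thm:realisation}, there are implementations satisfying \eqref{eq:budget} that drive this initial state arbitrarily far within a fixed time. Thus no bound of the form \eqref{eq:bound} holds. The global Lipschitz assumption in \cite[Theorem~2]{eilers26} cannot be dropped if such a bound is to be kept.

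\emph{Two connected units without rectification.} Let $f(x)=ax$ with $a\ge0$, and take
\[
B=[-1,1],\qquad g(x)=(x,-x)\T,\qquad W=\theta\begin{pmatrix}1&c\\c&1\end{pmatrix},\qquad\Lambda=\lambda I,
\]
where $|c|<1$ and $\lambda>0$. Put $b\coloneqq1/\theta$. The formula $k=BW^{-1}g$ would suggest stability for $2b/(1-c)>a$. We show that the spiking loop is in fact GPES if and only if $b>a$.

The matrix $W$ is positive definite, so Theorem~\ref{thm:net_exp} applies. If $y(0)=0$, then $y\equiv0$ and $v$ decays at rate $\lambda$. By symmetry, let $y(0)>0$. The analogue solution has $r_2=0$, and it has $r_1=0$ while $v_1<0$ and $r_1=by$ afterwards. Indeed, with these rates $y$ stays positive and $\dot v_2+\lambda v_2=-y-c\theta r_1\in[-2y,0]$, so $v_2\le0$. In the first phase, the sum $y-(a+\lambda)v_1$ of two non-negative terms decays at rate $\lambda$. In the second, $v_1=0$ and $\dot y=(a-b)y$. Hence the analogue loop is globally exponentially stable if $b>a$. The initial condition $v(0)=0$ shows that it is not if $b\le a$.

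\emph{A rotating plant without rectification.} Consider the planar example of \cite{eilers25},
\[
f(x)=Ax,\quad A=\begin{pmatrix}a&\omega\\-\omega&a\end{pmatrix},\quad B=\begin{pmatrix}-1&1&0&0\\0&0&-1&1\end{pmatrix},\quad W=\theta I,\quad\Lambda=\lambda I,
\]
with $b\coloneqq1/\theta>a>0$. With the inputs $[\pm x_j]_+$, it is GPES for every $\omega$. We instead use $g(x)=(x_1,-x_1,x_2,-x_2)\T$, which produces the same spikes for every constant $x$, and show that stability is lost once $\omega>8b(a+\lambda)/a$.

Start the analogue loop at $v(0)=0$ and $y(0)\ne0$. Let $S\coloneqq-b\mathbf 1\T v\ge0$, $E\coloneqq\|y\|+S$ and $E^*(t)\coloneqq\max_{[0,t]}E$. Then $\dot S=-\lambda S+\mathbf 1\T r$ and $\|Br\|\le\mathbf 1\T r$. Let $t_0\le t$ be the last time at which $v_i=0$. Up to sign, $v_i(t)$ is a coordinate of
\[
\int_{t_0}^te^{-\lambda(t-t')}y\dd t'=(A+\lambda I)^{-1}\Big(y(t)-e^{-\lambda(t-t_0)}y(t_0)-\int_{t_0}^te^{-\lambda(t-t')}Br\dd t'\Big).
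\]
The last integral has norm at most $S(t)$, and $\|(A+\lambda I)^{-1}\|\le1/\omega$. Hence $|v_i|\le2E^*/\omega$ and $S\le8bE^*/\omega$. It follows that
\[
\dot E\ge aE-(a+\lambda)S\ge aE-\kappa E^*,\qquad\kappa\coloneqq8b(a+\lambda)/\omega<a .
\]
The right-hand side is continuous and is positive whenever $E=E^*$. So $E=E^*$ at all times, and $\|y\|\ge(1-8b/\omega)E$ grows exponentially. By Theorem~\ref{thm:net_exp}, the spiking loop is not GPES. By \eqref{eq:shadow} and scaling, the estimate already fails for $x$ alone with $z(0)=0$. For signed inputs, stationary firing rates therefore do not determine stability.

\section{Conclusion}\label{sec:conclusion}

For locally Lipschitz dynamics, the ISS condition of \cite{eilers25} is exactly what is needed for its stability bound to hold across all implementations of a feedback law. For an individual controller with globally Lipschitz dynamics, the spiking and the analogue loop share practical exponential stability, but they need not share practical asymptotic stability. The sufficiency of an ISS estimate and the exponential equivalence extend to admissible connectivities and signed inputs, once negative potentials are kept as analogue states.

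Several problems remain. The implementations in Theorem~\ref{thm:realisation} fire rapidly and push in all directions, so weaker conditions may suffice under rate limits or underactuation. We have not proved a converse of Theorem~\ref{thm:net_ISS} for a prescribed connectivity. Transmission delays and refractory periods are also outside the present model.

\section*{Appendix}

\begin{lem}[Nearly round impulse sets]\label{lem:zonotope}
For $0\le D'<D$, there are $n$ and $G\in\R^{K\times n}$ such that $\|G\|_{\I^n}<D$ and the interior of $G\I^n$ contains the closed ball of radius $D'$ about $0$. Moreover, $G$ can be chosen to be injective on $\mathbb Z^n$ and to satisfy $Gw=0$ for some $w$ with positive, rationally independent entries.
\end{lem}

\begin{proof}
The first two properties say that the support function $u\mapsto\sum_i[u\T G_i]_+$ of $G\I^n$ lies strictly between $D'$ and $D$ on the unit sphere. For unit vectors $u$, the integral $\int[u\T\sigma]_+\dd\sigma$ over the unit sphere is a positive constant, and its Riemann sums converge uniformly in $u$. A rescaled Riemann sum provides $G$. Both properties persist under small changes of $G$.

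Since $G$ is onto, the interior of $G\I^n$ is $G(0,1)^n$. Hence $Gw=0$ for some $w>0$, and $n\ge2$. Replace $w$ by a nearby vector with rationally independent entries, and $G$ by $G(I-ww\T/\|w\|^2)$. No non-zero integer vector is parallel to $w$. Among the matrices that annihilate $w$, those that also annihilate a given non-zero integer vector therefore form a proper subspace. A further small change avoids these countably many subspaces.
\end{proof}

\begin{lem}[Transfer of exponential estimates]\label{lem:transfer}
Let $\Phi$ be a semiflow on $X\subseteq\R^n$. Consider a family of curves $q\colon[0,\infty)\to X$, at least one of which starts at each point of $X$. Suppose that $\|q(t+\tau)-\Phi_\tau(q(t))\|\le c(\tau)$ for all curves and all $t,\tau\ge0$, with $c$ non-decreasing. If either the semiflow or the family is GPES with rate $\alpha$, then the other is GPES with every rate $\alpha'\in(0,\alpha)$.
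\end{lem}

\begin{proof}
Let $D,C$ be the constants of the assumed estimate, and choose $T>0$ with $De^{-\alpha T}\le e^{-\alpha'T}$. If the semiflow is GPES, every curve satisfies
\begin{equation}\label{eq:step}
\|q(t+\tau)\|\le De^{-\alpha\tau}\|q(t)\|+C',\qquad0\le\tau\le T,
\end{equation}
with $C'\coloneqq C+c(T)$. If the family is GPES, then \eqref{eq:step} holds for $q(t)=\Phi_t(q_0)$, by comparison with a curve that starts at $\Phi_t(q_0)$. In both cases, iteration gives $\|q(jT)\|\le e^{-\alpha'jT}\|q(0)\|+C'/(1-e^{-\alpha'T})$. One more use of \eqref{eq:step} covers the intermediate times.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:realisation}]
\emph{Step 1, burst units.} Apply Lemma~\ref{lem:zonotope} with $D=D_1$ and $D'=\max(\|d_1\|_\infty,\|a_*\|)$, and set $Z\coloneqq-G\I^n$. Take $n$ leak-free units with threshold $1$, impulse matrix $G$ and inputs $R\rho(x)w$. The gain $R>0$ and the Lipschitz function $\rho\ge0$ will be chosen later. As $Gw=0$, these units do not contribute to $B\Theta^{-1}g$.

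Let $\tau(t)\coloneqq R\int_0^t\rho(x)$. The potentials of the burst units are the fractional parts $\{\tau w\}$, and the sum of the impulses they have emitted is
\[
c(\tau)\coloneqq G\lfloor\tau w\rfloor=-G\{\tau w\}\in Z .
\]
Let $\tau_0\coloneqq0$, let $\tau_1<\tau_2<\dots$ be the positive values at which $\lfloor\tau w\rfloor$ changes, and put $c_j\coloneqq c(\tau_j)$. The points $c_j$ are distinct because $G$ is injective on $\mathbb Z^n$. By Kronecker's theorem, the points $\{\tau w\}$ with $\tau$ in any half-line are dense in $\I^n$. Hence every tail of $(c_j)$ is dense in $Z$.

\emph{Step 2, disjoint segments.} Consider a polygon $\bar y$ with vertices $y_0=y(0),y_1,\dots,y_L$ at times $0=t_0<\dots<t_L=T$ and non-zero velocities $u_1,\dots,u_L$. Together with offsets $a_1,\dots,a_L$ in the interior of $Z$, it defines the segments $\Sigma_l\coloneqq[y_{l-1},y_l]+a_l$. We claim that these data can be chosen such that
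\begin{enumerate}
\item[(a)] $\max_{[0,T]}\|\bar y-y\|+\|a_L-a_*\|<\varepsilon$,
\item[(b)] $\|u_l-F(x)\|<D_2$ for all $l$ and all $x\in\Sigma_l$,
\item[(c)] the segments $\Sigma_l$ are pairwise disjoint.
\end{enumerate}
Approximate $d_1$ and $d_2$ in $L^1$ by step functions bounded by $D'$ and $\|d_2\|_\infty$, respectively, with $a_*$ as the last value of the first. As $F$ is locally Lipschitz, the corresponding solutions converge uniformly to $y$. Interpolate one of them on a fine grid that contains the switching times, and let the $a_l$ be the values of the first step function. This gives (a) and (b).

Since $K\ge2$, a small change of $y_1,\dots,y_L$ makes the velocities non-zero and pairwise non-parallel. Only finitely many points then belong to more than one segment. From each interval $[t_{l-1},t_l]$, delete the times at distance less than $\delta$ from a time of that interval at which $\bar y+a_l$ is such a point. For small $\delta$, the remaining pieces of the segments are non-degenerate, compact and pairwise disjoint.

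Form a new polygon from $y_0$ by running through the remaining time intervals, in order, with their old velocities. Each remaining piece is an edge of the new polygon, translated by its old offset plus the displacement skipped so far. That displacement is $O(\delta)$, as is the total time deleted. Stretching time back to $[0,T]$ changes the velocities by $O(\delta)$, and the new polygon is within $O(\delta)$ of the old one. For small $\delta$, the new offsets are in the interior of $Z$, and (a)--(c) hold after relabelling.

\emph{Step 3, general position.} Conditions (a)--(c) are open in the vertices and offsets. By Step~1, we may thus assume that $a_l=c_{j_l}$ with $0\le j_1<\dots<j_L$. Put $j_0\coloneqq-1$. The bursts will pass through the finite set
\[
\mathcal P\coloneqq\{y_l+c_j:\ 0\le l<L,\ j_l<j<j_{l+1}\}.
\]
If a point $y_l+c_j$ of $\mathcal P$ lies on $\Sigma_i$, the vectors
\[
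y_l-y_i+c_j-c_{j_i}\qquad\text{and}\qquad y_i-y_{i-1}
\]
are linearly dependent. This is a non-trivial algebraic condition on $(y_1,\dots,y_L)$. Indeed, for $l\in\{i-1,i\}$ it says that $y_i-y_{i-1}$ is parallel to $c_j-c_{j_i}$, which is non-zero because $j\ne j_i$. For all other $l$, the two vectors can be varied independently. After a small change of $y_1,\dots,y_L$, the set $\mathcal P$ therefore meets no segment.

\emph{Step 4, the controller.} Choose small, pairwise disjoint, compact neighbourhoods $U_0$ of $\mathcal P$ and $U_l$ of $\Sigma_l$. Using (b) and cut-off functions, choose a locally Lipschitz $p$ with $\sup\|p\|<D_2$ and $F+p=u_l$ on $U_l$ for $l\ge1$. Choose a Lipschitz $\rho\ge0$ with
\[
\rho=1\text{ on }U_0,\qquad\rho(x)=[u_l\T(x-y_l-a_l)]_+\text{ on }U_l\ \ (1\le l<L),\qquad\rho=0\text{ on }U_L .
\]
Combine the burst units with the units of Lemma~\ref{lem:leak} for this $p$ and accuracy $1/R$. The result implements $k$, and it satisfies \eqref{eq:budget} for large $R$. For the continuous variable $\hat y$ in \eqref{eq:yhat}, we obtain
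\begin{equation}\label{eq:track}
\|x-\hat y-c(\tau)\|\le1/R,\qquad\|x_c-\hat y\|\le2/R .
\end{equation}

\emph{Step 5, convergence.} Let $o(1)$ refer to $R\to\infty$. We show by induction on $l=1,\dots,L$ that $\tau$ reaches $\tau_{j_l}$ at a time $t_{l-1}+o(1)$, and that $\hat y=\bar y+o(1)$ uniformly up to that time.

Consider first a burst. Suppose that $\tau=\tau_{j_l+1}$ and $\hat y=y_l+o(1)$ at a time $t_l+o(1)$, as is the case for $l=0$ at time zero. While $\tau<\tau_{j_{l+1}}$ and $\hat y$ stays in a small fixed ball about $y_l$, \eqref{eq:track} places $x$ in $U_0$. There $\dot\tau=R$, and the speed of $\hat y$ is bounded independently of $R$. Hence $\tau$ reaches $\tau_{j_{l+1}}$ after a time $O(1/R)$, during which $\hat y$ moves by $O(1/R)$. In particular, the claim holds for $l=1$.

Now assume the claim for some $l$. Until the next event of a burst unit, $c(\tau)=a_l$. As long as $x\in U_l$, the velocity of $\hat y$ is exactly $u_l$, so
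\[
x(t)=y_l+a_l+(t-t_l)u_l+o(1).
\]
This keeps $x$ in $U_l$ until that event or until $t_l+\delta_0$, whichever comes first, where $\delta_0>0$ is independent of $R$. For $l<L$, we get
\[
\dot\tau=R\big[\|u_l\|^2(t-t_l)+o(1)\big]_+ .
\]
Fix $\delta\in(0,\delta_0)$. For large $R$, $\tau$ is constant up to time $t_l-\delta$, and without an event it would grow by an amount of order $R\delta^2$ before $t_l+\delta$. So $\tau$ reaches $\tau_{j_l+1}$ at a time $t_l+o(1)$, with $\hat y=y_l+o(1)$. The preceding paragraph then gives the claim for $l+1$.

For $l=L$, $\tau$ remains constant up to time $T$. Thus the solution exists on $[0,T]$, $\hat y\to\bar y$ uniformly, and $x(T)\to y_L+a_L$. The theorem follows from (a) and \eqref{eq:track}.
\end{proof}

The next lemma is a version of the invariant-set argument of \cite{dupuisishii,krejci}.

\begin{lem}[Invariance]\label{lem:invariance}
Let $E\subseteq\R^N$ be closed and convex, and let $\Delta$ be diagonal with non-negative entries. Suppose that $E$ is invariant under $e^{-\Delta t}$ for $t\ge0$ and under all $\Pi_{i,a}$ with $a\in[a_-,a_+]$. Let $m$ be absolutely continuous with $m(t_0)\in E$ and $\dot m=u-\Delta m$. Suppose that for some $\varepsilon>0$, almost everywhere on $[t_0,t_1]$,
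\[
u_i>0\implies(Wm)_i\le a_+\theta_i-\varepsilon,\qquad u_i<0\implies(Wm)_i\ge a_-\theta_i+\varepsilon .
\]
Then $m(t)\in E$ on $[t_0,t_1]$.
\end{lem}

\begin{proof}
Let $\pi$ be the point of $E$ nearest to $m$, and let $\nu\coloneqq m-\pi$. Then $\nu\T(e-\pi)\le0$ for all $e\in E$, and $\frac{\mathrm d}{\mathrm dt}\|\nu\|^2=2\nu\T\dot m$ almost everywhere.

Suppose that $\|W\|\|\nu\|<\varepsilon$. If $u_i>0$, then $(W\pi)_i<a_+\theta_i$. Thus $\Pi_{i,a_+}(\pi)-\pi$ is a positive multiple of $e_i$, and $\nu_i\le0$. Likewise, $u_i<0$ implies $\nu_i\ge0$. Hence $\nu\T u\le0$. Taking $e=e^{-\Delta t}\pi$ and letting $t\downarrow0$ gives $-\nu\T\Delta\pi\le0$, so $-\nu\T\Delta m\le-\nu\T\Delta\nu\le0$. Therefore $\|\nu\|$ does not increase while it is below $\varepsilon/\|W\|$. It starts at zero and so remains zero.
\end{proof}

Below we use that $Q-Q$ is invariant under $\Pi_{i,a}$ for $|a|\le1$. This follows from $\Pi_{i,a}(m)-\Pi_{i,a'}(m')=\Pi_{i,a-a'}(m-m')$. We also use two standard facts \cite[Chapter~3]{cottle}. A matrix $M$ fails to be a P-matrix exactly if $p_i(Mp)_i\le0$ for all $i$ and some $p\ne0$. Every P-matrix $M$ admits a vector $b>0$ with $Mb>0$.

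\begin{proof}[Proof of Lemma~\ref{lem:criteria}]
\emph{1)} Suppose that $W$, and hence $W\T$, is not a P-matrix. Choose $p\ne0$ such that $\nu\coloneqq W\T p$ satisfies $p_i\nu_i\le0$ for all $i$. Let $E$ be the set of maximisers of $\nu\T m$ on the compact convex set $Q-Q$. The maximum is non-negative because $0\in Q-Q$.

For $m\in E$, invariance gives $\nu_i\big(a-(Wm)_i/\theta_i\big)\le0$ for all $|a|\le1$. If $\nu_i\ne0$, this implies $\sign(\nu_i)(Wm)_i\ge\theta_i$, and hence
\begin{equation}\label{eq:sign}
p_i(Wm)_i\le-|p_i|\theta_i .
\end{equation}
If $\nu_i=0$, the map $\Pi_{i,-\sign p_i}$ preserves $E$. If there are such indices, the average of their maps has a fixed point $m\in E$ by Brouwer's theorem. The maps act on different coordinates, so each of them fixes $m$, and \eqref{eq:sign} holds at $m$ for these indices too. Summing over all $i$ gives $\nu\T m=p\T Wm<0$, a contradiction.

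\emph{2)} The $i$-th coordinate of $\Pi_{i,a}(m)$ is $a-\sum_{j\ne i}W_{ij}m_j/\theta_i$. Its modulus is at most $b_i$ for $a\in\I$ and $m$ in the box, so the box is invariant and contains $Q$. Let $M$ have zero diagonal and off-diagonal entries $|W_{ij}|$. Under strict row or column dominance, the similar matrices $\Theta^{-1}M$ and $M\Theta^{-1}$ have spectral radius less than one. Then $b=\sum_{j\ge0}(\Theta^{-1}M)^j\mathbf 1$ satisfies the condition.

\emph{3)} A symmetric P-matrix is positive definite, which gives necessity. If $W$ is positive definite, $\Pi_{i,0}$ and $\Pi_{i,1}$ are orthogonal projections onto affine hyperplanes for the inner product $m\T Wm'$. Since $\Pi_{i,a}=(1-a)\Pi_{i,0}+a\Pi_{i,1}$, the set $Q$ is the closed convex hull of the orbit of $0$ under these $2N$ projections. Suppose that this orbit is unbounded. Projections are non-expansive, so the orbit of every point is then unbounded. By concatenation, we obtain one unbounded sequence of successive projections. This contradicts the theorem of \cite{aharoni} that every sequence of successive orthogonal projections onto members of a finite family of hyperplanes in a Euclidean space is bounded.

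\emph{4)} Necessity is 1). For a P-matrix, choose $b>0$ with $Wb>0$ and scale it so that $(Wb)_i\ge\theta_i$. As $W_{ij}\le0$ for $i\ne j$, this is the condition in 2).
\end{proof}

\begin{lem}[Well-posedness of the rate network]\label{lem:rate}
Let $W$ be admissible. For every locally Lipschitz path $\psi$ with $\psi(0)\le0$, there is exactly one locally Lipschitz $\ell$ with $\ell(0)=0$ such that $r=\dot\ell$ and $v=\psi-W\ell$ satisfy \eqref{eq:compl}. There is a constant $c_W$ such that any two such pairs $(\psi,\ell)$ and $(\psi',\ell')$ satisfy
\[
\max_{[0,t]}\|\ell-\ell'\|\le c_W\max_{[0,t]}\|\psi-\psi'\|\qquad\text{for all }t\ge0 .
\]
\end{lem}

\begin{proof}
We use the following theorem of \cite{bernard}. Suppose that $W$ is completely-S, i.e., every principal submatrix $M$ admits $b>0$ with $Mb>0$. Then for every continuous $\psi$ with $\psi(0)\le0$, there is a continuous non-decreasing $\ell$ with $\ell(0)=0$, $v=\psi-W\ell\le0$ and $\int v_i\dd\ell_i=0$ for all $i$. Moreover, the oscillation of $\ell$ on any interval is at most a constant times that of $\psi$. Our $W$ is a P-matrix by Lemma~\ref{lem:criteria}, and hence completely-S. This gives a locally Lipschitz solution.

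For the estimate, take any $\kappa>\max_i\max_{[0,t]}|\psi_i-\psi_i'|/\theta_i$ and set $m\coloneqq(\ell-\ell')/\kappa$. If $\dot m_i>0$, then $r_i>0$ and $v_i=0$, so
\[
\kappa(Wm)_i=\psi_i-\psi_i'+v_i'\le\psi_i-\psi_i' .
\]
Thus $(Wm)_i\le\theta_i-\varepsilon$ for a fixed $\varepsilon>0$. Symmetrically, $\dot m_i<0$ implies $(Wm)_i\ge-\theta_i+\varepsilon$. Lemma~\ref{lem:invariance}, with $E=Q-Q$, $\Delta=0$ and $a_\pm=\pm1$, gives $\ell-\ell'\in\kappa(Q-Q)$ on $[0,t]$. This proves the estimate and, for $\psi=\psi'$, uniqueness.
\end{proof}

\end{document}
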